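# SHARP BOUNDS FOR THE COMPLEX-PARAMETER HSS METHOD WITH FIXED POLYNOMIAL INNER SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=H+S$ be the Hermitian/skew-Hermitian splitting (HSS) of a complex matrix, and let the spectra of $H$ and $-iS$ lie in $[1/\kappa,1]$, $\kappa\ge4$. Gu (J. Comput. Math., 29 (2011), 441-457) introduced a complex parameter into the HSS method, proposed polynomial solvers for its two shifted sub-systems, and left their cost open. We determine the best worst-case asymptotic convergence rate, up to absolute constants, over all preconditioners that are fixed polynomials in $H$ and $S$ of degree less than $m$ with at most $\ell\le\min\{m,\sqrt\kappa\}$ sweeps from $H$ to $S$. The rate is $\min\{m^2/\kappa,\ \ell/\sqrt\kappa\}$ for the stationary iteration and $\min\{(m\ell/\kappa)^{2/3},\ \ell/\sqrt\kappa\}$ for GMRES. Thus the stationary HSS method with fixed polynomial inner solvers needs at least order $\kappa^{3/4}$ matrix-vector products per digit, whatever its parameters. GMRES with a fixed polynomial HSS preconditioner of degree $m-1$ needs at least order $m^{1/3}\kappa^{2/3}$, against $\kappa^{2/3}$ without a preconditioner. Both optimal rates are attained with a single complex parameter of argument $\pi/4$.

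*Mathematics subject classification:* 65F10, 65F08, 65Y20.

*Key words:* HSS method, Complex parameter, Polynomial preconditioner, GMRES, Lower bound.

## 1. Introduction

This paper concerns the cost of splitting methods for the complex linear system

$$Ax=f,\qquad A=H+S,\qquad S=iZ, \tag{1.1}$$

where $H$ and $Z$ are Hermitian. The HSS method of Bai, Golub and Ng [4] can be written as

$$\begin{cases}x^{(k+\frac12)}=x^{(k)}+(\alpha I+H)^{-1}(f-Ax^{(k)}),\\ x^{(k+1)}=x^{(k+\frac12)}+(\alpha I+S)^{-1}(f-Ax^{(k+\frac12)}).\end{cases} \tag{1.2}$$

Its iteration matrix is $T(\alpha)=I-P^{-1}A$, where $P=\frac1{2\alpha}(\alpha I+H)(\alpha I+S)$ is the HSS preconditioner. Gu [13] observed that a complex $\alpha$ can make both half-steps contribute to the convergence.

**Theorem 1.1** ([13]). *If $H$ is positive definite, $Z$ is positive semidefinite, $\operatorname{Re}\alpha>0$ and $\operatorname{Im}\alpha\ge0$, then*

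$$\rho(T(\alpha))\le\max_{\lambda\in\Lambda(H)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|\ \max_{\tau\in\Lambda(Z)}\left|\frac{\alpha-i\tau}{\alpha+i\tau}\right|<1,$$

*where $\Lambda(\cdot)$ denotes the spectrum.*

Throughout, $\kappa\ge4$, $\varepsilon=1/\kappa$, and $\mathcal A_\kappa$ is the class of matrices (1.1), of any order, with

$$\Lambda(H),\ \Lambda(Z)\subset[\varepsilon,1].$$

On this class, Theorem 1.1 with $\alpha=\sqrt\varepsilon\,e^{i\pi/4}$ gives $O(\sqrt\kappa)$ iterations per digit. Each iteration, however, requires two exact solves.

In [13, Section 3], Gu suggested shifted Krylov methods for these solves, both within (1.2) and as a polynomial preconditioner, and left the resulting cost for further investigation. Three questions arise.

1. A larger $|\alpha|$ makes the inner solves cheaper and the outer iteration slower. What is the best balance?
2. Krylov spaces are shift invariant, so many complex parameters can be used with no additional matrix-vector products. Is this better than using one?
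3. Does a polynomial HSS preconditioner reduce the total number of products needed by GMRES?

To treat these together, let $\mathcal M(m,\ell)$ be the complex linear span of the words

$$S^{j_1}H^{k_1}\cdots S^{j_\ell}H^{k_\ell},\qquad j_\nu,k_\nu\ge0,\qquad\sum_\nu(j_\nu+k_\nu)\le m-1.$$

We call each factor $S^jH^k$ a *sweep*. Replacing the inverses in (1.2) by polynomials $p_1(H)$ and $p_2(S)$ gives

$$x^{(k+1)}=x^{(k)}+M(f-Ax^{(k)}), \tag{1.3}$$

where $M=p_1(H)+p_2(S)-p_2(S)Ap_1(H)$ has one sweep. So does the polynomial version $2\alpha\,p_2(S)p_1(H)$ of $P^{-1}$, and so does every linear combination of such preconditioners with different parameters. A cycle of $\ell$ such steps has $\ell$ sweeps.

Let $\mathcal P_k$ be the set of polynomials $\Phi$ of degree at most $k$ with $\Phi(0)=1$. Full GMRES with right preconditioner $M$ and $x^{(0)}=0$ has residual norms $\|r_k\|=\min_{\Phi\in\mathcal P_k}\|\Phi(AM)f\|$. The best worst-case rates of (1.3) and of GMRES are

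$$R_S(m,\ell)=-\log\inf_{M\in\mathcal M(m,\ell)}\ \sup_{A\in\mathcal A_\kappa}\rho(I-MA),$$

$$R_G(m,\ell)=-\log\inf_{M\in\mathcal M(m,\ell)}\ \limsup_{k\to\infty}\Big(\sup_{A\in\mathcal A_\kappa,\ f\ne0}\frac{\|r_k\|}{\|f\|}\Big)^{1/k}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Our main result is the following.

**Theorem 1.2.** *Let $\kappa\ge4$ and $1\le\ell\le\min\{m,\sqrt\kappa\}$. Then*

$$R_S(m,\ell)\asymp\min\Big\{\frac{m^2}{\kappa},\frac{\ell}{\sqrt\kappa}\Big\},\qquad R_G(m,\ell)\asymp\min\Big\{\Big(\frac{m\ell}{\kappa}\Big)^{2/3},\frac{\ell}{\sqrt\kappa}\Big\}. \tag{1.4}$$

For $\ell=1$ this answers the three questions in the worst case, for fixed polynomials. The best balance costs order $\kappa^{3/4}$ products per digit. Several parameters gain at most a constant factor over one. A one-sweep preconditioner of degree $m-1$ multiplies the cost of GMRES by at least $cm^{1/3}$.

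Earlier work on inexact HSS [4,5] gives convergence conditions and upper estimates of the work. Polynomial methods for a single complex shifted Hermitian matrix were studied by Freund [10]. The explicit splitting method of Chen and Wei [7] has a complexity bound that is at least of order $\kappa$ on $\mathcal A_\kappa$.

The closest lower bound is due to Chen, Epperly, Mahoney, Meyer and Urschel [6]. For normal matrices whose eigenvalues avoid a sector of angle $\theta$, they show that methods using only products with $A$ have complexity of order $\theta^{-2}\kappa^{\pi/\theta}$ per digit. For a quadrant this is $\kappa^{2/3}$, which corresponds to $m=\ell=1$ in the GMRES part of (1.4); see also [9]. That bound does not apply to HSS, because products with $H$ and $S$ give access to $A^H$. For methods with such access, the positive definite lower bound in [8] gives order $\sqrt\kappa$, through the matrices $(1+i)H$. The term $\ell/\sqrt\kappa$ in (1.4) is the analogue of the bound of Arjevani and Shamir [1] on rounds of communication.

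To our knowledge, the joint dependence $(m\ell/\kappa)^{2/3}$ and the preconditioners attaining (1.4) throughout its range are new. Section 2 proves the lower bounds, Section 3 constructs the preconditioners, and Section 4 counts the products.

## 2. Lower Bounds for Polynomial Inner Solvers

We use the inequalities of Markov and Chebyshev. If a complex polynomial $p$ of degree at most $n$ satisfies $|p|\le1$ on a real interval $J$, then

$$|p'|\le\frac{2n^2}{|J|}\ \text{ on }J,\qquad |p(x)|\le\cosh\Big(2n\sqrt{\operatorname{dist}(x,J)/|J|}\Big)\ \text{ for }x\in\mathbb R. \tag{2.1}$$

Two families of test matrices in $\mathcal A_\kappa$ will suffice. The first consists of the scalars $z=x+iy$ in the square $Q=\{\varepsilon\le x,y\le1\}$. The second consists of the $2\times2$ matrices $A_s$, $0\le s\le1$, given by

$$H=\varepsilon I+(1-\varepsilon)\Pi_1,\qquad Z=\varepsilon I+(1-\varepsilon)\Pi_2,$$

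where $\Pi_1$ and $\Pi_2$ are the orthogonal projectors onto $(1,0)^T$ and $(\sqrt{1-s},\sqrt s)^T$. A direct computation gives

$$\det A_s=i(1-\varepsilon)^2(s+s_0),\qquad s_0=\frac{2\varepsilon}{(1-\varepsilon)^2}\le4\varepsilon. \tag{2.2}$$

Fix $M\in\mathcal M(m,\ell)$ with $\ell\le m$. Let $\Sigma$ be the compact set of all eigenvalues of $MA$ as $A$ ranges over the test matrices.

For a scalar $A=z$, write $MA=F(z)$. Then $F$ is a polynomial in $x,y$ of total degree at most $m$, and it is divisible by $x+iy$. The eigenvalues of $MA_0$ are

$$\mu_0=F(\varepsilon+i\varepsilon),\qquad\mu_1=F(1+i).$$

**Lemma 2.1.** *The functions $\Gamma(s)=\operatorname{tr}(MA_s)$ and $\Delta(s)=\det(MA_s)$ are polynomials of degrees at most $\ell$ and $2\ell$, and $\Delta(-s_0)=0$.*

*Proof.* Powers of $H$ are affine in $\Pi_1$, and powers of $S$ are affine in $\Pi_2$. Since $\operatorname{tr}(\Pi_2\Pi_1)^j=(1-s)^j$ for $j\ge1$, the trace of a word $w$ with $\ell$ sweeps is a polynomial of degree at most $\ell$. The words $wH$ and $Sw$ also have $\ell$ sweeps, and $\operatorname{tr}(wS)=\operatorname{tr}(Sw)$. Hence $\deg\Gamma\le\ell$.

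The polynomial $MAM$ has $2\ell$ sweeps, so $\operatorname{tr}((MA_s)^2)$ has degree at most $2\ell$. The identity $2\det X=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)$ gives $\deg\Delta\le2\ell$. It also shows that $\det M$ is a polynomial in $s$, so $\Delta(-s_0)=0$ by (2.2). □

Let $\mu_\pm(s)$ be the roots of $\mu^2-\Gamma(s)\mu+\Delta(s)$. By Lemma 2.1, every symmetric polynomial of total degree $n$ in $\mu_+,\mu_-$ is a polynomial in $s$ of degree at most $n\ell$.

**Lemma 2.2.** *For every $\Phi\in\mathcal P_k$,*

$$\max_{\mu\in\Sigma}|1-\mu|\ge e^{-3m^2\varepsilon},\qquad\max_\Sigma|\Phi|\ge e^{-4k\ell\sqrt\varepsilon}. \tag{2.3}$$

*Proof.* The polynomial $1-F(x+ix)$ has degree at most $m$ and equals $1$ at $x=0$. Apply (2.1) on $[\varepsilon,1]$ and use $\cosh u\le e^{u^2/2}$. This gives the first bound.

Put $b=\max_\Sigma|\Phi|$. The polynomial $\Phi(\mu_+)^j+\Phi(\mu_-)^j$ in $s$ has degree at most $jk\ell$ and is bounded by $2b^j$ on $[0,1]$. At $s=-s_0$ one root is zero, so its value there is $1+w^j$ for some $w$ independent of $j$. By (2.1) and (2.2),

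$$|1+w^j|\le2b^je^{4jk\ell\sqrt\varepsilon}.$$

We have $\operatorname{Re}w^j\ge0$ for infinitely many $j$. Taking $j$th roots along these gives the second bound. □

The remaining bound depends on the shape of $\Sigma$ at all scales. If $0\in\Sigma$, then $\max_\Sigma|\Phi|\ge1$ for all $\Phi\in\mathcal P_k$. Otherwise we scale $M$ so that

$$\max_{\mu\in\Sigma}|\mu|=1,\qquad r_0:=\min_{\mu\in\Sigma}|\mu|>0. \tag{2.4}$$

This scaling does not change $\min_{\Phi\in\mathcal P_k}\max_\Sigma|\Phi|$.

The set $\Sigma$ meets every circle $|\mu|=r$ with $r_0\le r\le1$. Indeed, $F(Q)$ is connected, and the larger and smaller of $|\mu_\pm(s)|$ are continuous functions whose initial values are $|\mu_0|$ and $|\mu_1|$. Let $\gamma(r)\in[0,\pi]$ be the largest angular distance between two points of $\Sigma$ on this circle. The function $\gamma$ is upper semicontinuous. Put

$$\nu(r)=\frac{\pi}{2\pi-\gamma(r)}\in[\tfrac12,1].$$

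The next lemma is an instance of Carleman's method [11, Appendix G]. We include the proof in the form needed here.

**Lemma 2.3.** *Assume (2.4) and $r_0\le\frac12$. If $\Phi$ has degree at most $k$ and $|\Phi|\le1$ on $\Sigma$, then*

$$\log|\Phi(0)|\le Ck\exp\Big(-\int_{r_0}^1\nu(r)\,\frac{dr}r\Big).$$

*Proof.* We may assume $|\Phi(0)|>1$. Write $\Phi(\mu)=a\prod(\mu-w_j)$ and set $\tilde\Phi(r)=|a|\prod(r-|w_j|)$. Since $\Sigma$ meets every circle of radius $r\in[\frac12,1]$, we have $|\tilde\Phi|\le1$ on $[\frac12,1]$. By (2.1),

$$\max_{|\mu|=e}|\Phi(\mu)|\le|\tilde\Phi(-e)|\le e^{Ck}. \tag{2.5}$$

Choose a smooth convex nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $x-\frac12\log|\Phi(0)|\le\chi(x)\le x$ for $x\ge0$. Then $u=\chi(\log|\Phi|)$ is smooth, nonnegative and subharmonic. It vanishes on $\Sigma$, and $u(0)\ge\frac12\log|\Phi(0)|$. Since $u^2$ is subharmonic too,

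$$N(t)=\int_0^{2\pi}u(e^{t+i\theta})^2\,d\theta$$

is convex and nondecreasing, and $N\ge2\pi u(0)^2$.

Let $t_0=\log r_0\le t\le0$. On the circle of radius $e^t$, the function $u$ vanishes at the ends of one or two arcs that cover the circle, each of angular length at most $2\pi-\gamma(e^t)$. Wirtinger's inequality gives $\int u_\theta^2\ge\nu^2N$, where $\nu=\nu(e^t)$. Using $u_{tt}+u_{\theta\theta}\ge0$ and the Cauchy-Schwarz inequality, we obtain

$$N''\ge2\int u_t^2+2\int u_\theta^2\ge\frac{(N')^2}{2N}+2\nu^2N\ge\max\{2\nu N',\ N/2\}.$$

The second term of the maximum gives $N'(t_0+\frac12)\ge cu(0)^2$. Integrating the first from $t_0+\frac12$ to $0$, and using $\nu\le1$, gives

$$N'(0)\ge cu(0)^2\exp\Big(2\int_{t_0}^0\nu(e^t)\,dt\Big).$$

On the other hand, $N'(0)\le N(1)\le Ck^2$ by convexity and (2.5). □

The angles $\gamma=0,\frac\pi2,\pi$ correspond to $\nu=\frac12,\frac23,1$. We now show that the scalars force the second angle over one range of radii, and that the matrices $A_s$ force the third over another.

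**Lemma 2.4.** *Assume (2.4) and $m^2\varepsilon\le1/100$. Then $r_0\le\frac12$, and there are intervals $I_j=[a_j,b_j]\subset[r_0,1]$, $j=1,2$, such that*

$$\frac{b_1}{a_1}\ge\frac{c\,r_0}{m^4\varepsilon^2},\qquad\frac{b_2}{a_2}\ge\frac{c\,r_0}{\ell^2\varepsilon}, \tag{2.6}$$

$$\gamma(r)\ge\frac{j\pi}2-C\Big(\frac{a_j}r+\frac r{b_j}\Big)\qquad\text{for }r\in I_j. \tag{2.7}$$

*Proof.* A one-point interval satisfies (2.7) once $C\ge\pi$. It therefore suffices to treat the cases in which the quotients on the right of (2.6) are large.

(i) By (2.1) in each variable, $|F|\le2$ on $[0,1]^2$. On this square the first partial derivatives of $F$ are bounded by $4m^2$ and the second by $8m^4$. In particular, $r_0\le|\mu_0|\le8m^2\varepsilon\le\frac12$. Since $F$ is divisible by $z$, Taylor's formula gives

$$|F(z)-\beta z|\le8m^4|z|^2\quad(z\in Q),\qquad\text{where }|\beta|\le4m^2.$$

We may assume $r_0>256m^4\varepsilon^2$. Evaluation at $z=\varepsilon+i\varepsilon$ then shows that $\frac12|\mu_0|\le|\beta|\varepsilon\le|\mu_0|$. Put $z_*=|\beta|/(16m^4)$. Then $8\varepsilon\le z_*\le\frac14$, and

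$$\Big|\frac{F(z)}{\beta z}-1\Big|\le\frac{|z|}{2z_*}\le\frac12\qquad(z\in Q,\ |z|\le z_*). \tag{2.8}$$

Take $a_1=|\mu_0|$ and $b_1=|\beta|z_*/2$. Then $b_1/a_1\ge|\mu_0|/(128m^4\varepsilon^2)>1$, which gives the first part of (2.6).

Follow either edge of $Q$ from $\varepsilon+i\varepsilon$ until $|z|=z_*$. Along it $|F|$ takes every value $r\in I_1$, at a point where $|z|\asymp r/|\beta|$. At that point, $\arg z$ is within $C\varepsilon/|z|\le Ca_1/r$ of $0$ on the horizontal edge, and of $\pi/2$ on the vertical edge. By (2.8), the arguments of $F(z)$ and $\beta z$ differ by at most $Cr/b_1$. This proves (2.7) for $j=1$.

(ii) On $[0,1]$ we have $|\Gamma|\le2$ and $|\Delta|\le1$. Since $\ell^2\varepsilon\le1/100$, (2.1) gives $|\Delta|\le2$ on $[-s_0,1]$. Put $\eta=\Delta'(-s_0)$ and $a=\max\{|\mu_0|,|\mu_1|\}$. Markov's inequality gives $|\eta|\le16\ell^2$ and, for $0\le s\le1$,

$$|\Gamma(s)|\le2a+4\ell^2s,\qquad|\Delta(s)-\eta(s+s_0)|\le64\ell^4(s+s_0)^2. \tag{2.9}$$

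We may assume $r_0>10^5\ell^2s_0$. Since $|\Delta(0)|=|\mu_0\mu_1|\ge r_0^2$, (2.9) yields

$$\tfrac12|\mu_0\mu_1|\le|\eta|s_0\le\tfrac32|\mu_0\mu_1|.$$

Thus $b=|\eta|/\ell^2$ satisfies $b/a\ge r_0/(2\ell^2s_0)>5\cdot10^4$. The interval $I_2=[200a,b/200]$ satisfies the second part of (2.6).

For $100a\le u\le b/100$, define $s$ by $|\eta|(s+s_0)=u^2$. The bounds $|\eta|s_0\le\frac32a^2$ and $|\eta|\le16\ell^2$ show that $0\le s\le1$. With $d=a/u+u/b\le1/50$, (2.9) becomes

$$|\Gamma|\le4du,\qquad|\Delta-\eta(s+s_0)|\le64d^2u^2.$$

Fix $\zeta$ with $\zeta^2=-\eta/|\eta|$. Then $\Gamma^2/4-\Delta=\zeta^2u^2(1+\vartheta)$, where $|\vartheta|\le68d^2\le2d$. With the principal square root, the eigenvalues $\mu_\pm=\Gamma/2\pm\zeta u\sqrt{1+\vartheta}$ are continuous in $u$, and

$$|\mu_\pm\mp\zeta u|\le4du\le u/10.$$

Each of the two branches therefore meets every circle of radius $r\in I_2$, at some $u\asymp r$. The arguments of the two intersection points are within $C(a/r+r/b)$ of those of $\zeta$ and $-\zeta$. This proves (2.7) for $j=2$.

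In both cases every $r\in I_j$ is the modulus of a point of $\Sigma$, so $I_j\subset[r_0,1]$. □

**Theorem 2.1.** *Let $1\le\ell\le m$, $M\in\mathcal M(m,\ell)$ and $\Phi\in\mathcal P_k$. Then*

$$\max_\Sigma|\Phi|\ge\exp\big(-Ck\min\{(m\ell\varepsilon)^{2/3},\ \ell\sqrt\varepsilon\}\big).$$

*Proof.* By (2.3), only the bound involving $(m\ell\varepsilon)^{2/3}$ remains to be shown. If $m^2\varepsilon>1/100$, then

$$(m\ell\varepsilon)^{2/3}=\ell\sqrt\varepsilon\,(m^4\varepsilon/\ell^2)^{1/6}\ge c\,\ell\sqrt\varepsilon,$$

and (2.3) is enough. We may thus assume the hypotheses of Lemma 2.4.

The map $\gamma\mapsto\pi/(2\pi-\gamma)$ is increasing and Lipschitz on $[0,\pi]$. Hence, whether or not $I_1$ and $I_2$ overlap,

$$\nu(r)\ge\frac12+\frac16\mathbf 1_{I_1}(r)+\frac13\mathbf 1_{I_2}(r)-C\sum_{j=1}^2\Big(\frac{a_j}r+\frac r{b_j}\Big)\mathbf 1_{I_j}(r).$$

The last sum has integral at most $4$ with respect to $dr/r$. By (2.6),

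$$\exp\Big(-\int_{r_0}^1\nu\,\frac{dr}r\Big)\le C\,r_0^{1/2}\Big(\frac{m^4\varepsilon^2}{r_0}\Big)^{1/6}\Big(\frac{\ell^2\varepsilon}{r_0}\Big)^{1/3}=C(m\ell\varepsilon)^{2/3}.$$

The unknown radius $r_0$ has cancelled. Apply Lemma 2.3 to $\Phi/\max_\Sigma|\Phi|$. □

The test matrices do not depend on $M$. They can therefore be combined into one matrix that is difficult for all the preconditioners at once.

**Theorem 2.2.** *Let $1\le\ell\le m$, and let $k_0\ge\kappa$ be an integer. There is a complex symmetric $A\in\mathcal A_\kappa$ such that the following hold for every $M\in\mathcal M(m,\ell)$.*

(1) $\rho(I-MA)\ge\exp\big(-6\min\{m^2/\kappa,\ \ell/\sqrt\kappa\}\big)$.

(2) *For each $k\le k_0$ there is $f\ne0$ for which GMRES satisfies*

$$\|r_k\|\ge\tfrac16\exp\big(-Ck\min\{(m\ell/\kappa)^{2/3},\ \ell/\sqrt\kappa\}\big)\|f\|.$$

*Proof.* Choose finite grids in $Q$ and in $[0,1]$ such that every polynomial of degree at most $2k_0m$ attains at least half of its maximum modulus on the grid. By Markov's inequality, sufficiently fine grids have this property. Let $A$ be the direct sum of two copies of each corresponding test matrix.

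Let $\Phi\in\mathcal P_{k_0}$, and put $b=\max_{\Lambda(MA)}|\Phi|$. Then $|\Phi(F)|\le2b$ on $Q$. For all $s\in[0,1]$,

$$|\Phi(\mu_+)+\Phi(\mu_-)|\le4b,\qquad|\Phi(\mu_+)\Phi(\mu_-)|\le2b^2,$$

so $|\Phi(\mu_\pm)|\le(4+\sqrt2)b$. Therefore

$$\max_{\Lambda(MA)}|\Phi|\ge\tfrac16\max_\Sigma|\Phi|. \tag{2.10}$$

For (1), take $\Phi=(1-\mu)^{k_0}$ in (2.10). Then use $6^{-1/k_0}\ge e^{-2\varepsilon}$ and both bounds of (2.3) for the polynomial $1-\mu$.

For (2), choose a unit eigenvector of $AM$ for each distinct eigenvalue of each block, using different copies for two eigenvalues of the same block. These vectors are orthonormal. On their span, $AM$ is normal and has spectrum $\Lambda(MA)$. For a normal matrix $X$, Greenbaum and Gurvits [12] and Joubert [14] proved that

$$\max_{\|f\|=1}\ \min_{\Phi\in\mathcal P_k}\|\Phi(X)f\|=\min_{\Phi\in\mathcal P_k}\ \max_{\Lambda(X)}|\Phi|.$$

Now apply (2.10) and Theorem 2.1. □

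**Remark 2.1.** In Theorem 2.2 the coefficients of $M$ may be chosen after $A$ is known. The bounds therefore also cover parameters found by a search on the given matrix, as $\alpha_{exp}$ is in [13].

## 3. Optimal Preconditioners with a Complex Parameter

Let $q\ge1$ be an integer and let $q\sqrt\varepsilon\le t\le1$. Set

$$\alpha=te^{i\pi/4},\qquad\varepsilon_*=q^2\varepsilon/t\le t.$$

For $0\le x\le1$ define

$$\phi(x)=\frac\alpha{\alpha+x},\qquad\psi(x)=\frac{\alpha-x}{\alpha+x},\qquad\delta(x)=1-|\psi(x)|^2=\frac{2\sqrt2\,tx}{|\alpha+x|^2},\qquad h(x)=\frac x{t+x}.$$

A bar over a function denotes conjugation of its values on the real line. Since $\arg\alpha=\pi/4$, we have $\alpha(\alpha I+S)^{-1}=\bar\phi(Z)$ and $(\alpha I-S)(\alpha I+S)^{-1}=\bar\psi(Z)$. The definitions also give

$$\operatorname{Im}\psi=\frac\delta2,\qquad|1-\psi|\le Ch,\qquad th\le\delta\le Ch,\qquad\delta\ge\frac1{\sqrt2}\min\Big\{\frac xt,\frac tx\Big\}. \tag{3.1}$$

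The function $\delta$ measures the contraction in each half-step. We choose an inner solver whose relative residual is pointwise smaller than $\delta$. This avoids the logarithmic factor that a uniformly small tolerance would cost.

**Lemma 3.1.** *There is a polynomial $p=\phi\,(1-R)$ of degree less than $20/\sqrt t$ such that $|R|\le\delta/10$ on $[0,1]$. On this interval, the real polynomial $U=1-\operatorname{Re}p$ satisfies $U\asymp h$ and $0\le U\le\frac32$.*

*Proof.* Let $N=\lceil10/\sqrt t\,\rceil$, let $T_N$ be the Chebyshev polynomial, and put

$$R(x)=-\frac\alpha x\left(\frac{1-T_N(1-2x)}{1-T_N(1+2\alpha)}\right)^2.$$

This is a polynomial of degree $2N-1$ with $R(-\alpha)=1$. Hence $p$ is a polynomial of degree $2N-2<20/\sqrt t$.

The zeros of $T_N$ are real, so

$$|T_N(1+2\alpha)|\ge T_N(1+\sqrt2\,t)\ge\cosh(N\sqrt t)\ge\cosh10.$$

Also $|1-T_N(1-2x)|\le2\min\{1,N^2x\}$ and $N\le20/\sqrt t$. By (3.1),

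$$|R(x)|\le\frac{64\cdot10^4}{(\cosh10-1)^2}\min\Big\{\frac xt,\frac tx\Big\}\le\frac{\delta(x)}{10}.$$

Finally, $1-\operatorname{Re}\phi=x(x+t/\sqrt2)/|\alpha+x|^2$ is comparable to $h$ and lies in $[\delta/4,1]$. Since $|\phi|\le1$, it differs from $U$ by at most $\delta/10$. □

To use further sweeps, we introduce the polynomial of degree $q-1$

$$\varphi_q(w)=\frac1q\sum_{j=1}^q\frac{\sin^2j\theta}{\sin^2\theta},\qquad w=\sin^2\theta,\quad0\le\theta\le\frac\pi2.$$

It satisfies $\varphi_q(w)\asymp(q^{-2}+w)^{-1}$ on $[0,1]$. The upper bound and the case $q=1$ are immediate. For the lower bound when $q\ge2$ and $q\theta\le\pi$, use $\sin j\theta\ge2j\theta/\pi$ for $j\le q/2$. When $q\theta>\pi$, use $|\sum_{j=1}^q\cos2j\theta|\le1/\sin\theta\le q/2$.

Our preconditioner is

$$M=\frac2\alpha\,\bar p(Z)\,K\,p(H),\qquad K=\varphi_q\Big(\frac{U(H)+U(Z)}3\Big). \tag{3.2}$$

It has at most $q$ sweeps and degree less than $40q/\sqrt t$. For $q=1$ we have $K=I$, and $M$ is a polynomial approximation of Gu's $P^{-1}$. The middle factor adapts the idea of preconditioning $H+iZ$ by a positive combination of $H$ and $Z$ [2,3]. In the ordering of Hermitian matrices,

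$$K^{-1}\asymp q^{-2}I+h(H)+h(Z). \tag{3.3}$$

Both $MA$ and $AM$ are similar to

$$B=K^{1/2}B_1K^{1/2},\qquad B_1=\frac2\alpha\,p(H)A\,\bar p(Z).$$

The similarity matrices are $\bar p(Z)K^{1/2}$ and $A\bar p(Z)K^{1/2}$. For fixed $\kappa,q,t$, their condition numbers are bounded uniformly over $\mathcal A_\kappa$. Let $W(\cdot)$ denote the numerical range.

**Lemma 3.2.** *There are absolute constants $0<c_1\le\frac12$ and $C_1\ge1$ such that, for every $A\in\mathcal A_\kappa$,*

$$\operatorname{Re}\mu\ge c_1\max\{\varepsilon_*,|\mu|^2\}\qquad\text{for }\mu\in W(B), \tag{3.4}$$

$$|\arg\zeta|\le\frac\pi4+\frac{C_1}{\sqrt{t|\zeta|}}\qquad\text{for }\zeta\in W(B^{-1}). \tag{3.5}$$

*Proof.* (i) With exact solves, $B_1$ would be

$$B_0=\frac2\alpha\,\phi(H)A\,\bar\phi(Z)=I-\psi(H)\bar\psi(Z).$$

Fix $v\ne0$, and put $y_1=v-\bar\psi(H)v$, $y_2=v-\bar\psi(Z)v$ and $J=v^HK^{-1}v$. Expansion gives

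$$v^HB_0v=y_1^Hv+v^Hy_2-y_1^Hy_2,$$

$$D:=2\operatorname{Re}(v^HB_0v)=v^H\delta(H)v+v^H\delta(Z)v+\|y_1-y_2\|^2.$$

By (3.1) and (3.3), $\|y_1\|^2+\|y_2\|^2\le CJ$ and $D\le CJ$. On $[\varepsilon,1]$ we have $\delta\ge th\ge\varepsilon_*h$. Since $t^2\ge\varepsilon$, we also have $\delta\ge\varepsilon/(\sqrt2\,t)=\varepsilon_*q^{-2}/\sqrt2$ there. Thus $D\ge c\,\varepsilon_*J$.

Because $\operatorname{Im}\psi=\delta/2$, the imaginary part of $y_1^Hv+v^Hy_2$ has modulus at most $D/2$. Moreover,

$$|\operatorname{Im}(y_1^Hy_2)|=|\operatorname{Im}(y_1^H(y_2-y_1))|\le C\sqrt{JD}.$$

Hence $|v^HB_0v|\le C\sqrt{JD}$.

We next account for the inner errors. We have $v^HB_1v=(v-w_1)^HB_0(v-w_2)$, where $w_1=\bar R(H)v$ and $w_2=\bar R(Z)v$. Lemma 3.1 and $\delta\le1$ give $\|w_j\|\le\sqrt D/10$. Since $I-B_0$ is a contraction, $\|B_0\|\le2$ and both $\|B_0v\|^2$ and $\|B_0^Hv\|^2$ are at most $D$. Therefore $|v^H(B_1-B_0)v|\le D/4$, and

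$$\operatorname{Re}(v^HB_1v)\ge D/4,\qquad|v^HB_1v|^2\le CJD.$$

The points of $W(B)$ are the quotients $v^HB_1v/J$, so (3.4) follows. In particular, $B$ is invertible and $0\notin W(B^{-1})$.

(ii) By (3.3), every $\zeta\in W(B^{-1})$ equals $v^HB_1^{-1}v$ for some $v$ with $\|v\|\le C$. Thus

$$\zeta=\frac\alpha2(v+u_2)^HA^{-1}(v+u_1),\qquad u_1=(p(H)^{-1}-I)v,\quad u_2=(p(Z)^{-1}-I)v.$$

On $[0,1]$ we have $|1/p-1|=|x/\alpha+R|/|1-R|\le Cx/t$. Let $G=H+Z$. Since $G^{-1}\le H^{-1}$ and $G^{-1}\le Z^{-1}$, it follows that $\|G^{-1/2}u_j\|\le C/t$.

Write $G^{-1/2}AG^{-1/2}=Y+i(I-Y)$, where $0\le Y\le I$. This shows that $e^{i\pi/4}G^{1/2}A^{-1}G^{1/2}$ is normal, with eigenvalues of the form $\sqrt2/(1+i\sigma)$, $-1\le\sigma\le1$. They have modulus at most $\sqrt2$, real part at least $1/\sqrt2$, and argument in $[-\frac\pi4,\frac\pi4]$. Consequently $\zeta_0=\frac\alpha2v^HA^{-1}v$ satisfies $|\arg\zeta_0|\le\pi/4$ and $|\zeta_0|\ge ct\|G^{-1/2}v\|^2$. Also

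$$t|\zeta-\zeta_0|\le C\big(t\|G^{-1/2}v\|+1\big)\le C\big(\sqrt{t|\zeta_0|}+1\big).$$

If $t|\zeta|$ exceeds a sufficiently large absolute constant, this gives $|\zeta_0|\asymp|\zeta|$ and $|\zeta/\zeta_0-1|\le C/\sqrt{t|\zeta|}$, which implies (3.5). Otherwise (3.5) holds trivially for large $C_1$. □

**Theorem 3.1.** *Let $M$ be given by (3.2), with $q\sqrt\varepsilon\le t\le1$. Then*

$$\sup_{A\in\mathcal A_\kappa}\rho(I-c_1MA)\le e^{-c\varepsilon_*},$$

*and GMRES preconditioned by $M$ satisfies*

$$\limsup_{k\to\infty}\Big(\sup_{A\in\mathcal A_\kappa,\ f\ne0}\frac{\|r_k\|}{\|f\|}\Big)^{1/k}\le\exp\big(-c\,\varepsilon_*^{2/3}t^{1/3}\big).$$

*Proof.* By (3.4), each eigenvalue $\mu$ of $B$ satisfies $|1-c_1\mu|^2\le1-c_1\operatorname{Re}\mu\le1-c_1^2\varepsilon_*$. This proves the first assertion.

For the second, consider the compact set

$$\Omega=\Big\{\mu:\ \operatorname{Re}\mu\ge c_1\max\{\varepsilon_*,|\mu|^2\},\quad|\arg\mu|\le\frac\pi4+C_1\sqrt{|\mu|/t}\Big\}.$$

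For any matrix $X$, we have $\|(\mu I-X)^{-1}\|\le1/\operatorname{dist}(\mu,W(X))$. If $\mu$ violates the first condition defining $\Omega$, apply this to $B$. If it violates only the second, apply it to $B^{-1}$ in the identity

$$(\mu I-B)^{-1}=\mu^{-1}B^{-1}(B^{-1}-\mu^{-1}I)^{-1},$$

noting that $\|B^{-1}\|\le1/(c_1\varepsilon_*)$. By Lemma 3.2, $\Lambda(B)\subset\Omega$, and the resolvent of $B$ is bounded on compact subsets of $\mathbb C\setminus\Omega$, uniformly over $\mathcal A_\kappa$.

The set $\Omega$ is a union of circular arcs about the origin, symmetric about the positive axis, with radii in $[c_1\varepsilon_*,1/c_1]$. So both $\Omega$ and its complement are connected. Let $g$ be the Green function of the complement with pole at infinity. The Faber polynomials $F_k$ of $\Omega$ satisfy $|F_k|^{1/k}\to e^g$ locally uniformly outside $\Omega$ [15]. Apply Cauchy's formula for $F_k(B)/F_k(0)$ on the curve $g=g(0)/2$. It shows that the limsup in the theorem is at most $e^{-g(0)/2}$.

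It remains to estimate $g(0)$. For $\operatorname{Re}w>0$ put

$$\xi=\frac{\sqrt w}{1+\sqrt w},\qquad\mu(w)=-\frac t{C_1^2}\,\xi^3.$$

Then $|\xi|<1$, $|1-\xi|<1$ and $|\arg\xi|+|\arg(1-\xi)|<\pi/4$. We claim that $|\arg\xi|\le\pi/4-|\xi|/3$. This is clear if $|\arg\xi|\le\pi/8$. Otherwise it follows from $|\arg(1-\xi)|\ge|\operatorname{Im}\xi|\ge|\xi|/3$. Hence

$$|\arg\mu(w)|\ge\frac\pi4+|\xi|>\frac\pi4+C_1\sqrt{|\mu(w)|/t},$$

so $\mu(w)\notin\Omega$. Thus $g(\mu(w))$ is positive and harmonic in the right half-plane.

Since $\Omega$ lies in the disc $|2c_1\mu-1|\le1$, we have $g(\mu(1))\ge\log|2c_1\mu(1)-1|\ge ct$. Harnack's inequality in the half-plane gives

$$g(\mu(w))\ge w\,g(\mu(1))\ge ctw,\qquad0<w\le1.$$

Choose $w=(c_1\varepsilon_*/(2t))^{2/3}$, so that $|\mu(w)|\le c_1\varepsilon_*/2$. The disc $|\mu|<c_1\varepsilon_*$ does not meet $\Omega$, and Harnack's inequality in this disc yields

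$$g(0)\ge\tfrac13g(\mu(w))\ge c\,\varepsilon_*^{2/3}t^{1/3}.\qquad\square$$

*Proof of Theorem 1.2.* Theorem 2.2, with $k_0$ arbitrarily large, bounds $R_S$ and $R_G$ from above. For the reverse bounds, suppose first that $m\ge40$, and choose

$$q=\min\{\ell,\lfloor m/40\rfloor\},\qquad t=\max\{(40q/m)^2,\ q\sqrt\varepsilon\}. \tag{3.6}$$

Then $q\asymp\ell$ and $q\sqrt\varepsilon\le t\le1$. The preconditioner (3.2) belongs to $\mathcal M(m,\ell)$, and

$$\varepsilon_*=\min\{m^2\varepsilon/1600,\ q\sqrt\varepsilon\},\qquad\varepsilon_*^{2/3}t^{1/3}=\min\{(mq\varepsilon/40)^{2/3},\ q\sqrt\varepsilon\}.$$

Theorem 3.1 now gives (1.4).

If $m<40$, take $M=e^{-i\pi/4}I$ and $B=MA$. Since $W(A)\subset Q$, both (3.4) and (3.5) hold with $t=1$ and $\varepsilon_*=\varepsilon$. The proof of Theorem 3.1 gives the rates $c\varepsilon$ and $c\varepsilon^{2/3}$, as required. □

## 4. Implementation Aspects

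We count products of $H$ or $S$ with a vector. Each product raises the degree of a polynomial expression by at most one. An outer step with a preconditioner of degree $m-1$ therefore takes at least $m$ products. Conversely, with the choice (3.6), applying (3.2) takes $2q\deg p<m$ products, and applying $A$ takes two more. So the optimal number of products per digit is of order $m/R$, where $R$ is the corresponding rate in (1.4). Table 4.1 lists the consequences of Theorem 1.2.

Table 4.1: Optimal worst-case cost on $\mathcal A_\kappa$, up to absolute constants.

| Outer method | Sweeps | $m$ | Products per digit |
|---|---|---|---|
| stationary | $1$ | best choice, $\kappa^{1/4}$ | $\kappa^{3/4}$ |
| GMRES | $1$ | given, $m\le\kappa^{1/4}$ | $m^{1/3}\kappa^{2/3}$ |
| GMRES | $1$ | given, $m\ge\kappa^{1/4}$ | $m\,\kappa^{1/2}$ |
| stationary | $\ell\le\sqrt\kappa$ | best choice, $\ell^{1/2}\kappa^{1/4}$ | $\ell^{-1/2}\kappa^{3/4}$ |
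| GMRES | $\ell\le\sqrt\kappa$ | best choice, $\ell$ | $\ell^{-1/3}\kappa^{2/3}$ |

When both spectra have endpoints $\varepsilon$ and $1$, the parameter $\alpha_{est}$ of [13] has modulus $\kappa^{-1/2}$. By (3.6), this modulus remains optimal in order for the damped stationary iteration when the inner work is counted. Used in (3.2) with $q=1$ as a preconditioner for GMRES, it costs order $\kappa^{3/4}$ products per digit. This exceeds the cost of unpreconditioned GMRES by a factor of order $\kappa^{1/12}$.

Cycles of a bounded number of parameters change neither exponent. Within the classes considered here, the cost $O(\sqrt\kappa)$ is reached only when the preconditioner itself has at least order $\sqrt\kappa$ sweeps.

These are worst-case results in exact arithmetic, and we have not optimized the constants. They assume that the same polynomial $M$ is applied at every outer step. They do not cover inner solvers whose polynomials depend on the current residual, such as MINRES inside flexible GMRES, nor the incomplete factorizations also proposed in [13]. We do not know whether HSS steps with an unrestricted sequence of parameters and inner polynomials can achieve a cost $o(\kappa^{2/3})$ on $\mathcal A_\kappa$.

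## References

[1] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, *Advances in Neural Information Processing Systems*, **28** (2015).

[2] O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, *Numer. Linear Algebra Appl.*, **7** (2000), 197-218.

[3] Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, *Numer. Algorithms*, **56** (2011), 297-317.

[4] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603-626.

[5] Z.-Z. Bai, G.H. Golub and M.K. Ng, On inexact Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *Linear Algebra Appl.*, **428** (2008), 413-440.

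[6] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, (2026).

[7] L. Chen and J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009, (2023).

[8] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, (2026).

[9] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.*, **40** (1998), 547-578.

[10] R.W. Freund, On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices, *Numer. Math.*, **57** (1990), 285-312.

[11] J.B. Garnett and D.E. Marshall, *Harmonic Measure*, Cambridge University Press: Cambridge, 2005.

[12] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.*, **15** (1994), 348-358.

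[13] G. Gu, HSS method with a complex parameter for the solution of complex linear system, *J. Comput. Math.*, **29** (2011), 441-457.

[14] W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, *SIAM J. Sci. Comput.*, **15** (1994), 427-439.

[15] P.K. Suetin, *Series of Faber Polynomials*, Gordon and Breach: Amsterdam, 1998.
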